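\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cl}{\mathfrak{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ts}{\theta^{\star}}
\DeclareMathOperator{\cost}{cost}

\title{\LARGE\bf Optimal Byzantine-Resilient Distributed Hypothesis Testing on Unknown Networks with Correlated Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
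We consider a network of agents that must identify the true state of the world from private signals, while up to $f$ neighbors of each regular agent are Byzantine. Mitra, Richards and Sundaram proved that a filtered min-rule succeeds on strongly $(2f+1)$-robust graphs, and later guaranteed it the learning rate of the weakest informative agent. We determine the best possible rate in their model, in which the agents know neither the graph nor the correlation among their signals. The rate is a minimum of relative entropies over the sets of agents that the adversary can isolate. One rule attains it at every agent of every directed network. On no network can it be exceeded by a rule that, like the min-rule, is unlikely to put a very small belief on the truth. It can be larger than the rate of the min-rule by a factor linear in the number of agents, and its positivity gives a necessary and sufficient condition for learning. We also find the optimal rates under sublinear communication and under independent signals, and the optimal trade-off between error exponents.
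\end{abstract}

\section{Introduction}
In distributed hypothesis testing, each agent of a network sees a stream of signals that may not identify the state of the world, and must obtain the missing information from its neighbors. The classical learning rules average neighboring beliefs linearly or log-linearly \cite{jad,nedic,lalitha}. When signals are independent and all agents cooperate, suitably weighted averaging attains the centralized error exponents \cite{huang}. Byzantine agents were studied in this setting by Su and Vaidya \cite{su}.

Mitra, Richards and Sundaram \cite{mrs} replaced the average by a minimum. Their Theorem~2 states that a filtered version of this rule, called LFRHE, learns the truth despite any $f$-local set of adversaries, provided the graph is strongly $(2f+1)$-robust with respect to the agents that can distinguish each pair of hypotheses. In \cite{mrs2} they proved that a false hypothesis is then rejected at least at the rate of the least informative regular agent that can reject it alone. Time-varying graphs are treated in \cite{wu}. These results are sufficient conditions. Recently, Mallick and Chebolu \cite{mallick} obtained an exact minimax error exponent in a different model, with two hypotheses, a known undirected graph, ideal signatures, a bound on the total number of faults, and independent signals. They point out that their converse uses independence in an essential way.

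The model of \cite{mrs} has none of these features. \textit{How fast can agents learn under attack when they know only their own likelihoods and their own neighbors?} We answer this question for every graph, every adversarial set and every joint law of the signals. Our rule, given in Section~\ref{sec:rules}, keeps the idea of elimination from \cite{mrs}, but applies it to possible \emph{explanations} of the data under each hypothesis. This lets an agent pool the evidence of many distant agents, even when none of them could safely convey a single bit to it. Section~\ref{sec:results} states the results, Section~\ref{sec:discuss} compares them with earlier ones, and Section~\ref{sec:proofs} proves them.

Several ingredients are borrowed. Accepting a claim made by $f+1$ neighbors is certified propagation \cite{koo,pelc}. Its exact graph condition appears in \cite{tseng,pps}, and our converse adapts the simulation argument by which \cite{pps} proves its optimality among safe broadcast algorithms. Our first statistic is a form of Owen's empirical likelihood \cite{owen}, whose optimality for a centralized tester goes back to \cite{hoeffding,kitamura}. Our second is the divergence of the Blackwell supremum of experiments \cite{blackwell,br}, whose role under unknown correlation is shown in \cite{oil}. The converse for sublinear communication uses the blowing-up method of \cite{shalaby}. Our contribution is a way to evaluate such statistics across an unknown network with Byzantine agents, and the resulting exact rates.

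\section{Model and Problem Formulation}
\textbf{Network Model:} The agents $\V=\{1,\dots,n\}$ are the vertices of a fixed directed graph $\G$ without loops. The agents that can transmit to $i$ are its neighbors, and they form the set $\N_i$. In each time-step $t=1,2,\dots$, an agent observes a signal, sends messages, receives its neighbors' messages, and outputs a probability vector $\mu_{i,t}$ on a set $\Theta$ of $m$ hypotheses.

\textbf{Observation Model:} Agent $i$ observes $s_{i,t}$ in a finite set $\X_i$. The profiles $s_t=(s_{i,t})_{i\in\V}$ are i.i.d.\ over time with law $P=l(\cdot|\ts)$ on $\X=\prod_i\X_i$, where $\ts\in\Theta$ is the true state. As in \cite{mrs}, the joint likelihoods $l(\cdot|\theta)$ are arbitrary, except that their marginals $l_i(\cdot|\theta)$ are strictly positive. We put
\[
\ell=\min_{i,w,\theta}l_i(w|\theta),\qquad K_i(\theta)=D\big(l_i(\cdot|\ts)\,\|\,l_i(\cdot|\theta)\big),\qquad \mathcal{S}(\ts,\theta)=\{i:K_i(\theta)>0\},
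\]
where $D$ is relative entropy in natural units. The members of $\mathcal{S}(\ts,\theta)$ are the \emph{source agents}. For a joint law $T$, we write $T_\C$ and $T_j$ for its marginals on a set $\C$ and on an agent $j$.

\textbf{Adversary Model:} A set $\A\subset\V$ is Byzantine, and the agents in $\R=\V\setminus\A$ are regular. The set $\A$ is $f$-local, meaning that $|\N_i\cap\A|\le f$ for all $i\in\R$. An \emph{attack} is any way, possibly randomized, of choosing the messages of $\A$ with full knowledge of the model, the signals and the messages. We call $(\G,l,\ts,\A)$ a \emph{scenario}.

A \emph{rule} determines an agent's messages and outputs from its local data, its past and present signals, the messages it has received, and private coins. The local data are $\Theta$, $f$, the agent's likelihoods, its label, and the labels of its in- and out-neighbors.

Our \textbf{objective} is to maximize the exponential rate at which $\mu_{i,t}(\theta)$ vanishes for $\theta\ne\ts$. This is meaningful only under a constraint, because raising all beliefs to a power and normalizing multiplies the rate by that power \cite{scala}. We require a small belief to be real evidence against a hypothesis.

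\begin{definition}[\textbf{Safe rule}]\label{def:safe}
A rule is safe if for every scenario there is $c<\infty$ such that $\PP(\mu_{i,t}(\ts)\le\delta)\le c\delta$ for all attacks, all $i\in\R$, all $t$ and all $\delta>0$.
\end{definition}

Local Bayesian updating and LFRHE are both safe (Section~\ref{sec:discuss}).

\begin{definition}[\textbf{Frugal rule}]
A rule is frugal if, for any fixed local data, the sequence of messages that an agent sends in the first $t$ steps has $e^{o(t)}$ possible values.
\end{definition}

\begin{definition}[\textbf{Closed set}]
A non-empty set $\C\subseteq\R$ is closed if every $j\in\C$ has at most $f$ neighbors in $\R\setminus\C$. The family of closed sets containing $i$ is denoted by $\Cl_i$. It always contains $\R$.
\end{definition}

A member of a closed set cannot exclude that all its regular neighbors outside the set are lying. For comparison, a graph is \emph{strongly $r$-robust} with respect to a set $\mathcal{S}$ if every non-empty vertex set disjoint from $\mathcal{S}$ has a member with at least $r$ neighbors outside that vertex set \cite{mrs}.

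We use three measures of the evidence that a set $\C$ holds against $\theta$. Let $\Pi_\C(\theta)$ be the set of laws on $\X_\C=\prod_{j\in\C}\X_j$ with marginals $l_j(\cdot|\theta)$. For laws $p,q$ on a finite set and $\gamma>0$, let
\[
H_\gamma(p,q)=\min\{1,\gamma\}-\sum_w\min\{p(w),\gamma q(w)\}.
\]
For a law $T$ on $\X_\C$, define
\begin{align}
\Lambda_\theta(T)&=\min_{Q\in\Pi_\C(\theta)}D(T\|Q),\\
J_\theta(T)&=\int_0^\infty\max_{j\in\C}H_\gamma\big(T_j,l_j(\cdot|\theta)\big)\,\frac{d\gamma}{\gamma},\\
\Gamma_\theta(T)&=\sum_{j\in\C}D\big(T_j\|l_j(\cdot|\theta)\big).
\end{align}
All three are finite, non-negative and lower semicontinuous in $T$. For $\Lambda$, this holds because $D$ is jointly lower semicontinuous, and $\Pi_\C(\theta)$ is compact and contains a strictly positive law. For $J$, the integrand is continuous in $T$, lies in $[0,1]$, and vanishes for $\gamma\ge1/\ell$. For $\Phi\in\{\Lambda,J,\Gamma\}$, set
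\begin{equation}
\rho_i^{\Phi}(\theta)=\min_{\C\in\Cl_i}\Phi_\theta(P_\C).
\end{equation}

\section{Proposed Learning Rules}\label{sec:rules}
\subsection{A Veto-Based Belief Update Rule}
Time is divided into consecutive blocks. Block $k$ has a length $b_k$ and a positive integer \emph{resolution} $r_k\le b_k$. Both sequences are non-decreasing and do not depend on the scenario, and
\begin{equation}\label{eq:schedule}
r_k\to\infty,\qquad b_k=O(\sqrt{k}).
\end{equation}
At resolution $r$ the agents use a common finite set $\U_r$ of \emph{explanations}, a cost function on $\U_r$, and a local test by which an agent can \emph{veto} a pair $(\theta,u)\in\Theta\times\U_r$.

In the \textbf{$\Lambda$-rule}, $b_k=r_k$. Number the steps of a block $\tau=1,\dots,r$, and let
\[
\U_r=\{0,\dots,r^2\}^r,\qquad \cost(u)=\frac1r\sum_{\tau=1}^r\log\frac{r}{u_\tau+1}.
\]
Agent $j$ vetoes $(\theta,u)$ if
\begin{equation}\label{eq:veto}
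\sum_{\tau:\,s_{j,\tau}=w}u_\tau>r^2\,l_j(w|\theta)\quad\text{for some }w\in\X_j .
\end{equation}
A regular agent $i$ starts from $Z_{i,0}\equiv0$ and has uniform beliefs during the first two blocks. It processes block $k$ as follows.
\begin{itemize}
\item \underline{\textbf{Step 1: Local vetoes}:} At the end of block $k$, it lists the pairs that it vetoes on its own signals from that block.
\item \underline{\textbf{Step 2: Propagation of vetoes}:} During block $k+1$, it takes part in $r_k$ rounds of exchange. In each round it sends its list as a string of $m|\U_{r_k}|$ bits. It then adds to its list every pair that at least $f+1$ neighbors listed in that round. A missing or malformed message counts as an empty list.
\item \underline{\textbf{Step 3: Update of the beliefs}:} Let $\kappa_{i,k}(\theta)$ be the least cost of a $u$ such that $(\theta,u)$ is not on the final list. The agent sets
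\begin{equation}\label{eq:score}
Z_{i,k}(\theta)=Z_{i,k-1}(\theta)+b_k\big(\kappa_{i,k}(\theta)-r_k^{-1/2}\big),
\end{equation}
and throughout block $k+2$ it outputs
\begin{equation}\label{eq:belief}
\mu_{i,t}(\theta)=\frac{\exp(-\max\{Z_{i,k}(\theta),0\})}{\sum_{\theta'\in\Theta}\exp(-\max\{Z_{i,k}(\theta'),0\})}.
\end{equation}
\end{itemize}
In the $\Lambda$-rule a round takes one time-step. Given any non-decreasing unbounded function $g$, we can let $r_k$ grow so slowly that messages have at most $g(t)$ bits for all large $t$.

\textbf{Intuition behind the learning rule:} An explanation assigns probability $u_\tau/r^2$ to the $\tau$-th signal profile, and its cost measures how far these weights are from uniform. No agent sees the profiles, but each can check whether the weights fit its own marginal under $\theta$. The cheapest explanation that all members of $\C$ accept therefore measures their joint evidence against $\theta$. A veto is a binary claim, and it is the same claim whichever agent makes it. Hence vetoes that originate at different agents corroborate one another, and no agent's data need be relayed.

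\subsection{Two Rules with Vanishing Bit Rate}
The next two rules use the same three steps. Their tests depend only on the empirical distribution $T_j$ of agent $j$'s signals in the block.

In the \textbf{$J$-rule}, $\U_r=\{0,\dots,r\}^{r^2}$ and $\cost(u)=\sum_{a=1}^{r^2}u_a/(ra)$. Agent $j$ vetoes $(\theta,u)$ if
\[
u_a<\big\lfloor rH_{a/r}(T_j,l_j(\cdot|\theta))\big\rfloor\quad\text{for some }a.
\]
In the \textbf{$\Gamma$-rule}, $\U_r=\{0,\dots,r^2\}^{r}$ and $\cost(u)=\sum_{a=1}^ru_a/r$. Agent $j$ vetoes $(\theta,u)$ if
\[
j\le r\quad\text{and}\quad u_j<\min\big\{r^2,\lfloor rD(T_j\|l_j(\cdot|\theta))\rfloor\big\}.
\]
In both rules we take $b_k=mr_k^2|\U_{r_k}|$, with $r_k$ growing slowly enough for \eqref{eq:schedule}, and send the lists at one bit per step. Step 2 then occupies the first $b_k/r_k$ steps of block $k+1$. Each link carries $o(t)$ bits by time $t$, so both rules are frugal.

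\begin{remark}
Each of the three sets $\U_r$ has an element that no agent ever vetoes: the zero vector in the $\Lambda$-rule, and the largest vector in the other two. By the proof of Lemma~\ref{lem:prop}, no regular agent ever lists it, so Step 3 is well defined. The $\Lambda$-rule and the $J$-rule do not use agent labels.
\end{remark}

\section{Main Results}\label{sec:results}
Our first theorem makes no assumption on the graph or on identifiability.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] The $\Lambda$-rule is safe. In every scenario, almost surely, for all attacks, all $i\in\R$ and all $\theta\neq\ts$,
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}-\frac1t\log\mu_{i,t}(\theta)\ \ge\ \rho_i^\Lambda(\theta)=\min_{\C\in\Cl_i}\ \min_{Q\in\Pi_\C(\theta)}D(P_\C\|Q).
\end{equation}
\item[(ii)] For every safe rule, every scenario, every $i\in\R$ and every $\theta\ne\ts$, there is an attack under which
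\begin{equation}\label{eq:upper}
\limsup_{t\to\infty}-\frac1t\log\mu_{i,t}(\theta)\ \le\ \rho_i^\Lambda(\theta)\quad\text{almost surely.}
\end{equation}
If $\rho_i^\Lambda(\theta)=0$, then under this attack $\PP(\mu_{i,t}(\theta)\to0)=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix a scenario. Suppose that, for every $\theta\ne\ts$, the subgraph induced by $\R$ is strongly $(f+1)$-robust with respect to $\mathcal{S}(\ts,\theta)\cap\R$. Then the $\Lambda$-rule gives $\mu_{i,t}(\ts)\to1$ exponentially fast, almost surely, for all $i\in\R$ and all attacks. If the condition fails, then for every safe rule there are an attack and an agent $i\in\R$ with $\PP(\mu_{i,t}(\ts)\to1)=0$.
\end{corollary}

The second theorem shows how the optimum changes when communication is sublinear, or when the signals are known to be independent.

\begin{theorem}\label{thm:frugal}
\begin{enumerate}
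\item[(i)] The $J$-rule is safe and frugal, and guarantees the rate $\rho^J_i(\theta)$ in the sense of Theorem~\ref{thm:main}(i). For rules that are safe and frugal, the bound \eqref{eq:upper} holds with $\rho_i^J(\theta)$ in place of $\rho_i^\Lambda(\theta)$.
\item[(ii)] With the graph, the adversarial set and all marginals fixed, $\rho_i^J(\theta)$ is the minimum of $\rho_i^\Lambda(\theta)$ over the joint law $P$.
\item[(iii)] Restrict attention, also in Definition~\ref{def:safe}, to scenarios in which every $l(\cdot|\theta)$ is a product law. Then the $\Gamma$-rule is safe and frugal, and guarantees the rate
\[
\rho_i^\Gamma(\theta)=\min_{\C\in\Cl_i}\sum_{j\in\C}K_j(\theta).
\]
For every safe rule, frugal or not, \eqref{eq:upper} holds with $\rho_i^\Gamma(\theta)$ in place of $\rho_i^\Lambda(\theta)$.
\end{enumerate}
\end{theorem}

The third theorem concerns error probabilities and does not use Definition~\ref{def:safe}. A \emph{list rule} outputs a set $L_{i,t}\subseteq\Theta$ of hypotheses that the agent retains. It has \emph{level} $\alpha>0$ if $\PP(\ts\notin L_{i,t})\le e^{-\alpha t+o(t)}$ for every scenario, attack and regular agent. Message sizes are unrestricted here.

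\begin{theorem}\label{thm:errors}
For $\alpha>0$, let
\[
\beta_i(\theta,\alpha)=\min_{\C\in\Cl_i}\ \inf\{D(T\|P_\C):\ T\text{ is a law on }\X_\C,\ \Lambda_\theta(T)<\alpha\}.
\]
There is a list rule of level $\alpha$ with $\liminf_t-\frac1t\log\PP(\theta\in L_{i,t})\ge\beta_i(\theta,\alpha)$ for all scenarios, attacks, $i\in\R$ and $\theta\ne\ts$. Conversely, for every list rule of level $\alpha$, every scenario, $i\in\R$ and $\theta\ne\ts$, some attack gives $\limsup_t-\frac1t\log\PP(\theta\in L_{i,t})\le\beta_i(\theta,\alpha)$.
\end{theorem}

\section{Discussion}\label{sec:discuss}
\textbf{(Safety and Speed of LFRHE)}: In LFRHE, agent $i$ keeps a local Bayesian posterior $\pi_{i,t}$ with a positive prior. For each $\theta$, it discards the $f$ highest and $f$ lowest neighboring beliefs, takes the minimum of the rest and of $\pi_{i,t}(\theta)$, and normalizes. An agent with at most $2f$ neighbors outputs $\pi_{i,t}$. Each retained value is at least the belief of some regular neighbor, and the normalizing sum is at most $1$. By induction, under any attack,
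\[
\mu_{i,t}(\theta)\ge\min_{j\in\R}\min\Big\{\mu_{j,0}(\theta),\ \min_{\tau\le t}\pi_{j,\tau}(\theta)\Big\}\qquad\text{for all }\theta\in\Theta .
\]
The initial beliefs are positive and $1/\pi_{j,t}(\ts)$ is a positive martingale, so the maximal inequality shows that LFRHE is safe. Also $-\frac1t\log\pi_{j,t}(\theta)\to K_j(\theta)$ almost surely. Hence the actual rate of LFRHE never exceeds $\max_{j\in\R}K_j(\theta)$.

\textbf{(The Graph Condition)}: Strong $(2f+1)$-robustness of $\G$ implies the condition of Corollary~\ref{cor:threshold} for every $f$-local $\A$, since a regular agent loses at most $f$ neighbors when $\A$ is deleted. Thus the $\Lambda$-rule learns whenever \cite[Theorem 2]{mrs} applies, and taking $f=0$, whenever \cite[Theorem 1]{mrs} applies. Our condition is the analogue for learning of the broadcast condition in \cite{tseng,pps}.

It can double the number of adversaries tolerated. Take two hypotheses and a clique of $2f+1$ non-source agents. Let each of them also hear its own group of $f+1$ sources, and let every source hear all other agents. This graph is not strongly $(f+2)$-robust, so \cite{mrs} certifies at most $\lfloor f/2\rfloor$ adversaries per neighborhood. Now let $\A$ be $f$-local. If some clique agent is regular, then so is one of its sources, and hence $|\A|\le f$. At least $f+1$ clique agents are then regular together with their whole groups. A closed set without sources contains none of these agents, and therefore contains no other clique agent either. So our condition holds.

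\textbf{(Comparison of Rates)}: Lemma~\ref{lem:J} below gives
\[
\rho_i^\Lambda(\theta)\ \ge\ \rho_i^J(\theta)\ \ge\ \min_{\C\in\Cl_i}\max_{j\in\C}K_j(\theta).
\]
Under the condition of Corollary~\ref{cor:threshold}, the last quantity is at least $\min_{j\in\mathcal{S}(\ts,\theta)\cap\R}K_j(\theta)$. This is the rate conjectured in \cite{mrs} and proved in \cite{mrs2}.

Both gaps in the display can be large. Fix $M>2$ and take binary signals with
\begin{equation}\label{eq:example}
l_j(1|\ts)=M^{-j},\qquad l_j(1|\theta)=M^{-j}e^{-M^j}.
\end{equation}
Then $K_j(\theta)\le1$, and $H_\gamma(P_j,l_j(\cdot|\theta))\ge M^{-j}(1-\gamma e^{-M^j})$ for $\gamma\ge1$. Integrating over the ranges $M^{j-1}<\log\gamma\le M^j$, which are disjoint, gives $J_\theta(P_\C)\ge(1-2/M)|\C|$. On a complete graph every closed set has at least $n-2f$ members. So the $\Lambda$-rule and the $J$-rule have rate at least $(1-2/M)(n-2f)$, whatever the correlations are, while LFRHE has rate at most $1$.

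For the other gap, let $f=0$ and let two agents hear each other. Suppose they see the same fair bit under $\ts$, and bits of means $\frac12+\epsilon$ and $\frac12-\epsilon$ under $\theta$. Under every $Q\in\Pi_\V(\theta)$ the bits differ with probability at least $2\epsilon$, so $\rho_i^\Lambda(\theta)\ge2\epsilon$. Theorem~\ref{thm:frugal}(ii), applied with the product law, gives $\rho_i^J(\theta)\le K_1(\theta)+K_2(\theta)=O(\epsilon^2)$. Frugality can therefore cost an unbounded factor.

\textbf{(Pooling without Broadcast)}: The optimal rate cannot in general be obtained by delivering each agent's data reliably and then testing. Let $f\ge1$, and orient a $(4f+2)$-regular graph of girth $h\ge5$ so that every agent has $2f+1$ in-neighbors. Let $i\in\R$ and $j\notin\N_i\cup\{i\}$. There are no $4$-cycles, so removing $j$ and its out-neighbors from $\R$ leaves a closed set containing $i$. If $j$ were the only source, then by Theorem~\ref{thm:main}(ii) no safe rule could teach $i$ the state. On the other hand, every member of a closed set has a neighbor in that set. So every closed set contains a cycle and has at least $h$ members. With independent signals as in \eqref{eq:example}, our rate is thus at least $(1-2/M)h$, whereas the signals of $i$ and all its neighbors have total divergence at most $2f+2$.

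\textbf{(Scope of the Results)}: The converse proofs remain valid if the agents also know $n$ and all the marginals. They do not cover rules that are told the graph or the joint likelihoods. For correlated signals, they use the fact that adversaries can see the regular agents' signals. Our results are asymptotic. The sets $\U_r$ grow quickly with $r$, so transients can be long, and LFRHE is much cheaper to run.

\section{Proofs of the Main Results}\label{sec:proofs}
We use two standard facts. First, let $T$ be the empirical distribution of $b$ independent draws from $P$. It has at most $(b+1)^{|\X|}$ possible values, and a value $T'$ has probability at most $e^{-bD(T'\|P)}$. Hence
\begin{equation}\label{eq:types}
\EE\,e^{bD(T\|P)}\le(b+1)^{|\X|}.
\end{equation}
Second, let $p,q$ be laws on a finite set with $D(p\|q)<\infty$, and let $\eta>0$. There is $\xi>0$ such that, for all $t$ and all $[0,1]$-valued functions $\varphi$ of $t$ samples,
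\begin{equation}\label{eq:change}
\EE_{p^t}\varphi\le e^{t(D(p\|q)+\eta)}\,\EE_{q^t}\varphi+e^{-\xi t}.
\end{equation}
To see this, split according to whether the log-likelihood ratio exceeds $t(D(p\|q)+\eta)$, and apply Hoeffding's inequality.

For the first two lemmas, fix a block $k$ of resolution $r$, and let $T$ be the empirical distribution of its signal profiles. For $\C\subseteq\R$, let $\kappa_\C(\theta)$ be the least cost of a $u$ such that no member of $\C$ vetoes $(\theta,u)$ in Step 1.

\begin{lemma}\label{lem:prop}
Under every attack, each $i\in\R$ has $\kappa_{i,k}(\theta)\le\kappa_\R(\theta)$. If Step 2 has at least $n$ rounds, then also $\kappa_{i,k}(\theta)\ge\min_{\C\in\Cl_i}\kappa_\C(\theta)$.
\end{lemma}
\begin{proof}
Fix $(\theta,u)$, and let $W_0\subseteq W_1\subseteq\cdots$ be the sets of regular agents that list it after $0,1,\dots$ rounds. If $W_0$ is empty then so is every $W_h$, because a regular agent has at most $f$ adversarial neighbors. This proves the upper bound.

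Suppose $i$ does not list the pair after at least $n$ rounds. Then $|W_n|\le n-1$, so $W_h=W_{h+1}$ for some $h<n$. No agent of $\C=\R\setminus W_h$ has $f+1$ neighbors in $W_h$, since it would then belong to $W_{h+1}$. Thus $\C\in\Cl_i$. As $\C$ is disjoint from $W_0$, we get $\cost(u)\ge\kappa_\C(\theta)$.
\end{proof}

\begin{lemma}\label{lem:bank}
For the $\Phi$-rule, $\Phi\in\{\Lambda,J,\Gamma\}$, there are finite numbers $\epsilon_r=O(r^{-1}\log r)$, independent of the signals, with $|\kappa_\C(\theta)-\Phi_\theta(T_\C)|\le\epsilon_r$ for all $\theta$ and all non-empty $\C\subseteq\R$. For the $\Lambda$-rule,
\begin{equation}\label{eq:EL}
\Lambda_\theta(T_\C)-\frac1{r\ell}\le\kappa_\C(\theta)\le\Lambda_\theta(T_\C).
\end{equation}
\end{lemma}
\begin{proof}
\underline{\textbf{Case 1:} $\Phi=\Lambda$.} Let $x_\tau\in\X_\C$ be the $\tau$-th profile of $\C$ in the block, and let $Q$ attain $\Lambda_\theta(T_\C)$. Put
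\[
q_\tau=\frac{Q(x_\tau)}{rT_\C(x_\tau)}\in(0,1],\qquad u_\tau=\lfloor r^2q_\tau\rfloor .
\]
A value $x$ occurs $rT_\C(x)$ times in the block. So $\sum_{\tau:s_{j,\tau}=w}q_\tau\le Q_j(w)=l_j(w|\theta)$, and no $j\in\C$ vetoes $(\theta,u)$. Since $u_\tau+1\ge r^2q_\tau$, we have $\cost(u)\le D(T_\C\|Q)$. This is the upper bound.

Now let $(\theta,u)$ be any pair that no member of $\C$ vetoes. Put $\lambda=1+1/(r\ell)$ and
\[
Q^0(x)=\frac1{\lambda r^2}\sum_{\tau:\,x_\tau=x}(u_\tau+1).
\]
By \eqref{eq:veto}, the marginals of this measure satisfy $Q^0_j(w)\le(l_j(w|\theta)+1/r)/\lambda\le l_j(w|\theta)$. The deficits $d_j=l_j(\cdot|\theta)-Q^0_j$ are thus non-negative, and they have a common total mass $d$. Let $Q=Q^0+d^{1-|\C|}\bigotimes_{j\in\C}d_j$ if $d>0$, and $Q=Q^0$ otherwise. Then $Q\in\Pi_\C(\theta)$ and $Q\ge Q^0$. Jensen's inequality on each non-empty set $\{\tau:x_\tau=x\}$ gives
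\[
\cost(u)\ge\sum_{x:\,T_\C(x)>0}T_\C(x)\log\frac{T_\C(x)}{\lambda Q^0(x)}\ge D(T_\C\|Q)-\log\lambda\ge\Lambda_\theta(T_\C)-\frac1{r\ell}.
\]

In the other two cases it suffices to treat large $r$, since for each $r$ the quantities compared are bounded.

\underline{\textbf{Case 2:} $\Phi=J$.} Let $r\ge1/\ell$, $\gamma_a=a/r$ and $G(\gamma)=\max_{j\in\C}H_\gamma(T_j,l_j(\cdot|\theta))$. Then
\[
\kappa_\C(\theta)=\sum_{a=1}^{r^2}\frac{\lfloor rG(\gamma_a)\rfloor}{ra}.
\]
Each $H_\gamma$ is a difference of two non-decreasing $1$-Lipschitz functions of $\gamma$, so $G$ is $1$-Lipschitz. Moreover $0\le G(\gamma)\le\gamma$, and $G$ vanishes for $\gamma\ge r$. For $\gamma_{a-1}<\gamma\le\gamma_a$,
\[
\Big|\frac{G(\gamma)}\gamma-\frac{G(\gamma_a)}{\gamma_a}\Big|\le\frac{|G(\gamma)-G(\gamma_a)|}{\gamma_a}+\frac{G(\gamma)}{\gamma}\cdot\frac{\gamma_a-\gamma}{\gamma_a}\le\frac2a .
\]
So the $a$-th term of the sum is within $3/(ra)$ of the integral of $G(\gamma)/\gamma$ over this interval. The total error is at most $3(1+2\log r)/r$.

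\underline{\textbf{Case 3:} $\Phi=\Gamma$.} We have $D(T_j\|l_j(\cdot|\theta))\le\log(1/\ell)$. For $r\ge\max\{n,\log(1/\ell)\}$, it follows that $\kappa_\C(\theta)=\sum_{j\in\C}\lfloor rD(T_j\|l_j(\cdot|\theta))\rfloor/r$. The error is at most $n/r$.
\end{proof}

The next lemma combines a known integral formula for relative entropy (see \cite{sason}) with the Blackwell supremum \cite{br,oil}.

\begin{lemma}\label{lem:J}
For every law $T$ on $\X_\C$, we have $\max_{j\in\C}D(T_j\|l_j(\cdot|\theta))\le J_\theta(T)\le\Lambda_\theta(T)$. Moreover, there are a law $\bar T$ on $\X_\C$ with marginals $P_j$ and a law $\bar Q\in\Pi_\C(\theta)$ such that $D(\bar T\|\bar Q)\le J_\theta(P_\C)$.
\end{lemma}
\begin{proof}
Let $p\ll q$ and $x=p/q$. Then $H_\gamma(p,q)$ equals $\EE_q(\gamma-x)_+$ for $\gamma\le1$, and $\EE_q(x-\gamma)_+$ for $\gamma>1$. Integrating,
\begin{equation}\label{eq:integral}
\int_0^\infty H_\gamma(p,q)\frac{d\gamma}\gamma=\EE_q[x\log x-x+1]=D(p\|q).
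\end{equation}
This gives the first inequality. Taking marginals can only increase $\sum_w\min\{p(w),\gamma q(w)\}$. Hence $H_\gamma(T_j,Q_j)\le H_\gamma(T,Q)$ for the law $Q$ attaining $\Lambda_\theta(T)$, and \eqref{eq:integral} gives the second inequality.

For the last claim, let $\Psi(\gamma)=\min_{j\in\C}\sum_w\min\{P_j(w),\gamma l_j(w|\theta)\}$. This function is concave and piecewise linear. It equals $\gamma$ near $0$, and equals $1$ for large $\gamma$. Let $x_z$ be its breakpoints and $q(z)$ the drops in slope there, and put $p(z)=x_zq(z)$. Then $\Psi(\gamma)=\sum_z\min\{p(z),\gamma q(z)\}$, and the behavior of $\Psi$ at the two ends shows that $p$ and $q$ are probability vectors. Thus $H_\gamma(p,q)=\max_{j\in\C}H_\gamma(P_j,l_j(\cdot|\theta))$, and $D(p\|q)=J_\theta(P_\C)$ by \eqref{eq:integral}.

Blackwell's theorem for two hypotheses \cite[Theorem 10]{blackwell} says that if $H_\gamma(p,q)\ge H_\gamma(p',q')$ for all $\gamma>0$, then some Markov kernel maps $p$ to $p'$ and $q$ to $q'$. For each $j\in\C$, take such a kernel onto $(P_j,l_j(\cdot|\theta))$. Apply these kernels independently to the same input $z$, and let $\bar T$ and $\bar Q$ be the images of $p$ and $q$. They have the required marginals, and $D(\bar T\|\bar Q)\le D(p\|q)$ by data processing.
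\end{proof}

All our converses use one construction. Fix a rule, a scenario, a set $\C\in\Cl_i$ and a hypothesis $\theta\ne\ts$. Let $\B=\R\setminus\C$, and let $\G'$ be $\G$ without the edges from $\B$ to $\A$. In the \emph{mimicking attack}, each $a\in\A$ ignores the messages from $\B$ and runs the rule with its local data in $\G'$. It uses fictitious signals drawn from $l_a(\cdot|\theta)$, independently of everything else.

For $Q\in\Pi_\C(\theta)$, the \emph{alternative scenario} is $(\G',l',\theta,\B)$. Here $l'(\cdot|\theta)=Q\otimes\bigotimes_{j\notin\C}l_j(\cdot|\theta)$, and the other likelihoods are unchanged. This is a valid scenario: in $\G'$ the members of $\C$ have at most $f$ neighbors in $\B$, and the members of $\A$ have none. Note that the mimicking attack does not depend on $Q$.

\begin{lemma}\label{lem:worlds}
There is an attack in the alternative scenario, with law $\PP'$, that has the following property. For every event $E$ determined by the output of agent $i$ at time $t$, there is a function $\varphi:\X_\C^t\to[0,1]$ with
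\[
\PP(E)=\EE_{P_\C^t}\varphi,\qquad \PP'(E)=\EE_{Q^t}\varphi,
\]
where $\PP$ refers to the original scenario under the mimicking attack.
\end{lemma}
\begin{proof}
In the alternative scenario, let the agents of $\B$ run the rule with their local data in $\G$, dropping the messages addressed to $\A$. At each step they draw fictitious signals from the conditional law, under $P$, of the signals of $\B$ given the current signals of $\C$. Where this law is undefined, they use a fixed arbitrary law.

Each agent of $\V$ now runs the same program with the same local data in both executions, and reads messages only along edges of $\G'$. Given the signals of $\C$, the signals fed to the programs of $\A\cup\B$ and all the coins have the same joint law in both executions. Hence the conditional probability $\varphi$ of $E$ is the same in both.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:threshold}}
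\begin{proof}
We write Steps 1 and 2 for any of the three $\Phi$-rules, assuming that
\begin{equation}\label{eq:valid}
\Phi_{\ts}(T_\R)\le D(T\|P)\quad\text{for every law $T$ on $\X$.}
\end{equation}
For $\Phi=\Lambda$ this follows from $P_\R\in\Pi_\R(\ts)$ and data processing. Let $T^k$ be the empirical distribution of block $k$. The $T^k$ are independent and do not depend on the attack.

\textbf{\underline{Step 1}:} \textit{Protecting the true state.} Lemmas~\ref{lem:prop} and~\ref{lem:bank}, with \eqref{eq:valid}, show that for all attacks and all $i\in\R$,
\[
Z_{i,N}(\ts)\le Y_N:=\sum_{k=1}^Nb_k\big(D(T^k\|P)+\epsilon_{r_k}-r_k^{-1/2}\big).
\]
Let $a_k=\EE e^{Y_k-Y_{k-1}}$. By \eqref{eq:types} and $b_k\ge r_k$,
\[
\frac{\log a_k}{b_k}\le\frac{|\X|\log(r_k+1)}{r_k}+\epsilon_{r_k}-r_k^{-1/2},
\]
which is negative for large $k$. So $c_0=\prod_k\max\{1,a_k\}$ is finite. The process $e^{Y_N}/\prod_{k\le N}a_k$ is a positive martingale with mean $1$. By the maximal inequality, $Y^*=\sup_{N\ge0}Y_N\ge0$ satisfies $\PP(Y^*\ge y)\le c_0e^{-y}$ for all $y$. By \eqref{eq:belief}, we always have $\mu_{i,t}(\ts)\ge e^{-Y^*}/m$. Therefore
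\[
\PP\big(\mu_{i,t}(\ts)\le\delta\text{ for some }i\in\R\text{ and some }t\big)\le mc_0\delta,
\]
and the rule is safe.

\textbf{\underline{Step 2}:} \textit{Rejecting a false hypothesis.} Fix $i\in\R$, $\theta\ne\ts$ and $\eta>0$. Put $\rho=\rho_i^\Phi(\theta)$ and $X_k=\min_{\C\in\Cl_i}\Phi_\theta(T^k_\C)\ge0$. Once $r_k\ge n$, Lemmas~\ref{lem:prop} and~\ref{lem:bank} give $\kappa_{i,k}(\theta)\ge X_k-\epsilon_{r_k}$ under every attack. The finitely many earlier blocks contribute a bounded amount to \eqref{eq:score}.

Let $I_k$ be the indicator of $\{X_k\ge\rho-\eta\}$. Since $T^k\to P$ in probability and $\Phi_\theta$ is lower semicontinuous, $\EE I_k\to1$. Put $t_N=\sum_{k\le N}b_k\ge N$. Since $\sum_{k\le N}b_k^2\le b_Nt_N$, Hoeffding's inequality gives, for each $\zeta>0$,
\[
\PP\Big(\sum_{k\le N}b_k(I_k-\EE I_k)\le-\zeta t_N\Big)\le e^{-2\zeta^2N/b_N}.
\]
This is summable by \eqref{eq:schedule}, so $t_N^{-1}\sum_{k\le N}b_kI_k\to1$ almost surely. We have $X_k\ge(\rho-\eta)I_k$ and $\epsilon_{r_k}+r_k^{-1/2}\to0$. Hence, almost surely, $\liminf_NZ_{i,N}(\theta)/t_N\ge\rho-\eta$ for all attacks.

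For $t$ in block $N+2$, equation \eqref{eq:belief} gives $\mu_{i,t}(\theta)\le\exp(Y^*-Z_{i,N}(\theta))$. Here $Y^*$ is almost surely finite, and $t_{N+2}/t_N\to1$ by \eqref{eq:schedule}. Letting $\eta\downarrow0$ along a sequence proves \eqref{eq:lower}.

\textbf{\underline{Step 3}:} \textit{No safe rule does better.} Take $\C\in\Cl_i$ and $Q\in\Pi_\C(\theta)$ with $D(P_\C\|Q)=\rho:=\rho_i^\Lambda(\theta)$, and use the mimicking attack. Let $E_t=\{\mu_{i,t}(\theta)\le e^{-t(\rho+2\eta)}\}$. In the alternative scenario $\theta$ is true and $i$ is regular, so safety gives $\PP'(E_t)\le ce^{-t(\rho+2\eta)}$. By Lemma~\ref{lem:worlds} and \eqref{eq:change},
\[
\PP(E_t)\le ce^{-\eta t}+e^{-\xi t}.
\]
The Borel--Cantelli lemma, with $\eta\downarrow0$, proves \eqref{eq:upper}.

If $\rho=0$, then $Q=P_\C$. Lemma~\ref{lem:worlds} then gives $\PP(\mu_{i,t}(\theta)\le\delta)\le c\delta$ for all $t$ and $\delta$. By Fatou's lemma, $\PP(\mu_{i,t}(\theta)\to0)\le c\delta$ for every $\delta>0$. This completes the proof of the theorem.

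Finally, $\Lambda_\theta(P_\C)=0$ if and only if $P_\C\in\Pi_\C(\theta)$, that is, if and only if $\C$ contains no source agent. The condition of Corollary~\ref{cor:threshold} says exactly that, for each $\theta\neq\ts$, every closed set contains a source agent. The corollary follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:frugal}}
We need a quantitative form of the argument in \cite{shalaby}.

\begin{lemma}\label{lem:rect}
Let $T$ be a law on $\X_\C$ with marginals $P_j$, let $Q$ be a strictly positive law on $\X_\C$, and let $\eta>0$. There is $\zeta_0>0$ such that the following holds for all large $t$. If $F_j\subseteq\X_j^t$ and $P_j^t(F_j)\ge e^{-\zeta_0t}$ for each $j\in\C$, then $F=\prod_{j\in\C}F_j$ satisfies $Q^t(F)\ge e^{-t(D(T\|Q)+\eta)}$.
\end{lemma}
\begin{proof}
Let $q=\min_xQ(x)$. Choose $\delta\in(0,1/n)$ so small that $h=\lfloor n\delta t\rfloor$ satisfies $\binom th q^{-h}\le e^{\eta t/4}$ for all $t$, and put $\zeta_0=\delta^2/2$. Let $\Delta_j$ be the Hamming distance to $F_j$. Under $P_j^t$, McDiarmid's inequality bounds the probability of a deviation of $\Delta_j$ from its mean by $y$, in either given direction, by $e^{-2y^2/t}$. Since $\Delta_j=0$ with probability at least $e^{-\zeta_0t}$, the mean is at most $\delta t/2$. Hence $P_j^t(\Delta_j>\delta t)\le e^{-\delta^2t/2}$.

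So the set $F^+=\{\Delta_j\le\delta t\text{ for all }j\in\C\}$ has $T^t(F^+)\ge1-ne^{-\delta^2t/2}$. By \eqref{eq:change}, $Q^t(F^+)\ge\frac12e^{-t(D(T\|Q)+\eta/2)}$ for large $t$. Every sequence in $F^+$ agrees with some $x\in F$ outside some set of $h$ time-steps. For a given $x$ and a given set of time-steps, such sequences have total mass at most $q^{-h}Q^t(x)$. Thus $Q^t(F^+)\le\binom thq^{-h}Q^t(F)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frugal}]
\textbf{\underline{Step 1}:} \textit{Achievability.} Condition \eqref{eq:valid} holds for $J$ because $J\le\Lambda$. It holds for $\Gamma$ when $P$ is a product law, because then $D(T\|P)\ge\sum_jD(T_j\|P_j)$. So Steps 1 and 2 of the previous proof apply to both rules.

\textbf{\underline{Step 2}:} \textit{Parts (ii) and (iii).} The rate $\rho_i^J(\theta)$ depends only on the marginals of $P$, and it is at most $\rho_i^\Lambda(\theta)$ by Lemma~\ref{lem:J}. Let $\C$ attain it, and take $\bar T,\bar Q$ from that lemma. For the joint law $\bar T\otimes\bigotimes_{j\notin\C}P_j$, we have $\rho_i^\Lambda(\theta)\le D(\bar T\|\bar Q)\le\rho_i^J(\theta)$. This proves (ii).

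For the converse in (iii), repeat Step 3 of the previous proof with a set $\C$ attaining $\rho_i^\Gamma(\theta)$ and with $Q=\bigotimes_{j\in\C}l_j(\cdot|\theta)$. The alternative scenario then has product likelihoods, and $D(P_\C\|Q)=\rho_i^\Gamma(\theta)$.

\textbf{\underline{Step 3}:} \textit{The converse for frugal rules.} Let $\C$ attain $\rho=\rho_i^J(\theta)$, use the mimicking attack, and fix $\eta>0$. Take $\bar T,\bar Q$ from Lemma~\ref{lem:J}, and put
\[
Q=e^{-\eta}\bar Q+(1-e^{-\eta})\bigotimes_{j\in\C}l_j(\cdot|\theta).
\]
Then $Q\in\Pi_\C(\theta)$ is strictly positive, and $D(\bar T\|Q)\le\rho+\eta$. Let $\zeta_0$ be given by Lemma~\ref{lem:rect} for $(\bar T,Q,\eta)$. Put $\zeta=\min\{\zeta_0/2,\eta/n\}$ and $E_t=\{\mu_{i,t}(\theta)\le e^{-t(\rho+4\eta)}\}$. By the Borel--Cantelli lemma, it suffices to show that $\PP(E_t)\le e^{-\zeta t/2}$ for all large $t$.

Suppose this fails for some large $t$. All agents, including those in $\A$, run the frugal rule. So the transcript of messages on the edges of $\G'$ up to time $t$ has $e^{o(t)}$ possible values, and some value $\sigma$ occurs together with $E_t$ with probability at least $e^{-\zeta t}$.

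For $j\in\C\cup\A$, let $O_j$ be the event that the program of $j$, when fed its incoming messages from $\sigma$, produces its outgoing messages in $\sigma$. For $j=i$, require also that its output at time $t$ satisfies the inequality defining $E_t$. The event $O_j$ depends only on the signals and coins fed to the program of $j$, and $\PP(O_j)\ge e^{-\zeta t}$. For $j\in\C$, let $F_j$ be the set of signal sequences given which $O_j$ has probability at least $\frac12e^{-\zeta t}$. Then $P_j^t(F_j)\ge\frac12e^{-\zeta t}\ge e^{-\zeta_0t}$.

Now take the alternative scenario for $Q$, and let $\B$ simply replay its messages in $\sigma$. Denote the resulting law by $\PP''$. If all the events $O_j$ hold, then by induction on time all messages agree with $\sigma$, and so $E_t$ holds. The signals of the agents in $\A$ are independent of each other and of those of $\C$, and they have the same law as the fictitious signals in the mimicking attack. Hence Lemma~\ref{lem:rect} gives
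\[
\PP''(E_t)\ge2^{-n}e^{-n\zeta t}\,Q^t\Big(\prod_{j\in\C}F_j\Big)\ge2^{-n}e^{-t(\rho+3\eta)}.
\]
Safety gives $\PP''(E_t)\le ce^{-t(\rho+4\eta)}$, with $c$ independent of $t$ and of the attack. For large $t$ this is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:errors}}
\begin{proof}
Write $\beta=\beta_i(\theta,\alpha)$.

\textbf{\underline{Step 1}:} \textit{Achievability.} At time $r=k^2$, the agents treat all signals seen so far as one block of the $\Lambda$-rule. They propagate its vetoes during the next $2k+1$ steps, and compute $\kappa_{i,k}$. For $(k+1)^2<t\le(k+2)^2$, agent $i$ outputs
\[
L_{i,t}=\{\theta:\kappa_{i,k}(\theta)\le\alpha-1/k\}.
\]
Let $T$ be the empirical distribution of the block, and let $k>\max\{n,1/\ell\}$. We apply Lemma~\ref{lem:prop} and \eqref{eq:EL}. If $\ts\notin L_{i,t}$, then $D(T\|P)\ge\Lambda_{\ts}(T_\R)>\alpha-1/k$. If $\theta\in L_{i,t}$, then some $\C\in\Cl_i$ has
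\[
\Lambda_\theta(T_\C)\le\alpha-\frac1k+\frac1{k^2\ell}<\alpha,
\]
and so $D(T\|P)\ge D(T_\C\|P_\C)\ge\beta$. By \eqref{eq:types}, $\PP(D(T\|P)\ge y)\le(r+1)^{|\X|}e^{-ry}$ for every $y$. Since $r/t\to1$, the rule has level $\alpha$ and attains the exponent $\beta$.

\textbf{\underline{Step 2}:} \textit{Converse.} We may assume $\beta<\infty$. Let $\C$ attain the minimum that defines $\beta$, and use the mimicking attack. Take any $T$ with $\Lambda_\theta(T)<\alpha$ and $D(T\|P_\C)<\infty$, and take $Q\in\Pi_\C(\theta)$ with $D(T\|Q)<\alpha$. Let $\varphi_t$ be the function given by Lemma~\ref{lem:worlds} for the event $\{\theta\notin L_{i,t}\}$.

The rule has level $\alpha$ in the alternative scenario, so $\EE_{Q^t}\varphi_t\le e^{-\alpha t+o(t)}$. By \eqref{eq:change} for the pair $(T,Q)$, we get $\EE_{T^t}\varphi_t\to0$. Applying \eqref{eq:change} to $1-\varphi_t$ and the pair $(T,P_\C)$ then gives, for every $\eta>0$,
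\[
\PP(\theta\in L_{i,t})=\EE_{P_\C^t}(1-\varphi_t)\ge(1-o(1))\,e^{-t(D(T\|P_\C)+\eta)}.
\]
The attack does not depend on $T$, $Q$ or $\eta$. Taking the infimum over $T$ and $\eta$ completes the proof.
\end{proof}

\section{Conclusion}
We found the optimal rate of safe learning under $f$-local Byzantine adversaries for agents that know neither the network nor the dependence among their signals. The rate at an agent equals the joint evidence of the least informative closed set containing it, and it is attained by propagating vetoes on explanations of the data. The same method gives the optimal rates under sublinear communication and under independence, and the optimal trade-off between error exponents. Two questions remain open: the optimal rate at a fixed positive number of bits per step, and how quickly the asymptotic rates can be approached.

\end{document}
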